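\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\GPC}{\mathrm{GPC}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Exact Recovery in\\ Gromov-Wasserstein Graph Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery guarantee for Greedy Pair Coarsening (GPC), an algorithm of Taveras, Segarra, and Uribe for shrinking a graph in the Gromov-Wasserstein geometry.
Their result says that GPC finds a planted partition of $N$ equally weighted nodes once its separation ratio exceeds $4+4N/\sqrt{N-1}$.
We prove this in a few lines, without computing the distortion of any merge: every refinement of the planted partition costs less than every other partition, so a greedy method never leaves the refinements.
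The argument also shows that the output is the unique optimal coarsening, and it extends to arbitrary node masses.
With slightly more care, it gives the asymptotically sharp threshold $\sqrt{N/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many computations on large graphs become affordable only after the graph has been replaced by a smaller one.
Coarsening does this by collapsing groups of nodes into supernodes; see \cite{survey} for its uses in scientific computing and machine learning.
A natural way to choose the groups is to merge two at a time, always taking the cheapest merge.
\textit{This work concerns when, and why, that rule finds the right groups.}

Greedy merging under a squared-error cost goes back to Ward \cite{ward}.
Ward's method can miss well-separated clusters of unequal sizes \cite[Appendix C]{balcan}, and it succeeds under separation conditions that account for those sizes \cite[Proposition 4]{marti}, \cite{grosswendt}.
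For graphs, LeFevre and Terzi \cite{grass} merge nodes greedily so as to approximate the adjacency matrix by block averages, and Riondato et al.\ \cite{riondato} relate such approximations to $k$-means.

Block averages also arise from the Gromov-Wasserstein (GW) distance \cite{chowdhury}, which compares networks of different sizes.
Chen et al.\ \cite{chen} studied coarsening from this viewpoint, and Beier and Eckstein \cite{beier} studied the associated quantization problem.
Taveras, Segarra, and Uribe \cite{tsu} introduced Greedy Pair Coarsening (GPC) and gave two guarantees for it.
The first is that GPC finds the minimal representative of a network.
The second, their main theoretical result, is that GPC recovers any sufficiently separated partition.
Their proof, the only one we know of, rests on three lemmas: an exact formula for the distortion of one merge, term-by-term bounds on that formula in a partly coarsened network, and an optimization over three supernode masses.

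We keep their induction on the number of merges, but replace all three lemmas by two direct estimates on the cost of a whole partition.
The estimates are of a familiar kind.
Related triangle-inequality and within-cell variance bounds give the quantization rates in \cite[Section 4]{beier}, and comparisons of total cost are used to certify $k$-means optima in \cite{klopotek}.
Our observation is that such bounds already control every step of GPC.
The contributions are the following:
\begin{enumerate}
\item We give a short, self-contained proof of the recovery guarantee \cite[Proposition 2]{tsu}, with a smaller threshold and the added conclusion of global optimality. The same reasoning gives \cite[Proposition 1]{tsu}.
\item We locate the sharp separation threshold and show that it is governed by the smallest node mass.
\end{enumerate}

\section{Preliminaries}\label{sec:prelims}

\textbf{Networks:}
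A network $G=(V,S,\mu)$ has a set $V$ of $N$ nodes, a real weight matrix $S=(s_{uz})_{u,z\in V}$, and positive node masses $\mu_u$ that sum to one.
It is symmetric if $S=S^\top$.
We write $m=\min_u\mu_u$, so that $m=1/N$ for the uniform measure.

\medskip\noindent
\textbf{The Gromov-Wasserstein Distance:}
Let $H=(Y,W,\nu)$ be a second network, and let $\pi$ be a coupling of $\mu$ and $\nu$, that is, a probability measure on $V\times Y$ with these marginals.
Its squared distortion is
\[
\dis^2(\pi)=\sum_{u,z\in V}\ \sum_{y,y'\in Y}(s_{uz}-w_{yy'})^2\,\pi_{uy}\pi_{zy'}.
\]
Up to normalization, the GW distance is the least distortion of a coupling; the minimum exists by compactness.
Two finite networks are weakly isomorphic exactly when this distance is zero \cite{chowdhury}, and the reader may take this as the definition.
A minimal representative of $G$ is a weakly isomorphic network with as few nodes as possible.

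\medskip\noindent
\textbf{Graph Coarsening:}
Let $\cQ$ be a partition of $V$ into nonempty sets, called supernodes.
The coarsened network $G_\cQ$ gives $A\in\cQ$ the mass $\mu(A)$, and gives the pair $A,B\in\cQ$ the average weight
\[
s_{AB}=\frac{1}{\mu(A)\mu(B)}\sum_{u\in A,\,z\in B}\mu_u\mu_z\,s_{uz}.
\]
Let $S^\cQ$ be the $N\times N$ matrix with entries $s^\cQ_{uz}=s_{AB}$ on each block $A\times B$.
We say that $\cQ$ \emph{refines} a partition $\cP$ if each supernode of $\cQ$ lies inside one part of $\cP$.

\section{Exact Recovery by Greedy Coarsening}\label{sec:method}

The cost of a partition is the mean squared error of its block averages,
\begin{equation}\label{eq:cost}
F(\cQ)=\sum_{u,z\in V}\mu_u\mu_z\,\big(s_{uz}-s^\cQ_{uz}\big)^2 .
\end{equation}
This is the squared distortion of the coupling between $G$ and $G_\cQ$ that sends each node to its supernode.
The GW coarsening problem of size $M$ is
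\begin{equation}\label{eq:problem}
\min\,\{F(\cQ):|\cQ|=M\}.
\end{equation}
In the notation of \cite{tsu}, $S^\cQ=C_pC_w^\top SC_wC_p^\top$ and $F(\cQ)=\lVert(S-S^\cQ)\odot(\mu\mu^\top)^{1/2}\rVert_F^2$.

\subsection{Guarantees for Greedy Pair Coarsening (GPC)}

GPC \cite[Section 3.1]{tsu} starts from the partition into singletons.
At each step it merges two supernodes, chosen so that the new partition has the least cost $F$.
Ties may be broken arbitrarily, and $\GPC(G,t)$ denotes the coarsened network after $t$ steps.
Choosing instead the merge that least distorts the current coarsened network gives the same algorithm (Appendix~\ref{sec:merge}).

We begin with lossless coarsening.
Call $u$ and $v$ \emph{twins} if $s_{uz}=s_{vz}$ and $s_{zu}=s_{zv}$ for all $z\in V$.

\begin{prop}\label{prop:minimal}
Let $G$ be any network, let $\cT$ be its partition into classes of twins, and let $k=|\cT|$.
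Then $\GPC(G,N-k)=G_\cT$, this network is a minimal representative of $G$, and $\cT$ is the unique solution of Problem~\eqref{eq:problem} for $M=k$.
\end{prop}

For the main result, nodes in the same part need only be close to being twins.
Given $\alpha>0$, call a partition $\cP=\{P_1,\dots,P_M\}$ \emph{$\alpha$-separated} if there is an $\epsilon>0$ such that, for all $u,v,z\in V$,
\begin{align}
|s_{uz}-s_{vz}|&<\epsilon &&\text{if $u$ and $v$ lie in the same part,}\label{eq:close}\\
|s_{uz}-s_{vz}|&\ge\alpha\epsilon &&\text{if $u$ and $v$ lie in different parts.}\label{eq:far}
\end{align}

\begin{prop}\label{prop:main}
Let $G$ be a symmetric network with an $\alpha$-separated partition $\cP$ into $M$ parts, where $\alpha^2\ge 8/m$.
Then $\GPC(G,N-M)=G_\cP$, and $\cP$ is the unique solution of Problem~\eqref{eq:problem}.
\end{prop}

Proposition 2 of \cite{tsu} asserts the first conclusion under \eqref{eq:close}, \eqref{eq:far}, and $\alpha>4+4N/\sqrt{N-1}$.
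The measure there is uniform by default, and the proof of \cite[Lemma 3]{tsu} uses that all masses are at least $1/N$.
Their hypothesis gives $\alpha^2>16N=16/m$, so Proposition~\ref{prop:main} contains their result.
For arbitrary masses, no threshold depending on $N$ alone is valid (Section~\ref{sec:examples}).

\subsection{The Sharp Separation Threshold}

The constant $8$ comes from using the crudest available estimates.
Tightening them gives the following supplement, which is not needed for Proposition~\ref{prop:main}.

\begin{prop}\label{prop:sharp}
Proposition~\ref{prop:main} remains true under the weaker condition $\alpha^2\ge\frac{1}{2m}+1$.
\end{prop}

\section{Worst-Case Analysis}\label{sec:examples}

We now show that both conclusions of Proposition~\ref{prop:main} can fail whenever $\alpha^2<\frac{1}{2m}-1$.
As in the example for Ward's method in \cite[Appendix C]{balcan}, the cause is that light clusters are cheap to merge.

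\medskip\noindent
\textbf{A Family of Hard Networks:}
Fix an even $N\ge4$, a number $0<m\le1/N$, and $\alpha>0$ with $\alpha^2<\frac1{2m}-1$.
Choose $\eta\in(0,1)$ such that $m\alpha^2<(\frac12-m)\eta^2$.
Let $V$ consist of two sets $A,B$ of $(N-2)/2$ nodes each and two further nodes $p,q$.
Give $p$ and $q$ mass $m$, and every other node mass $(1-2m)/(N-2)\ge m$.
Put $s_{uz}=x_u+x_z$, where
\[
x=0\text{ on }A,\qquad x=\eta\text{ on }B,\qquad x_p=\eta+\alpha,\qquad x_q=\eta+2\alpha .
\]
Then $\cP=\{A\cup B,\{p\},\{q\}\}$ is $\alpha$-separated with $\epsilon=1$.

By Proposition~\ref{prop:minimal}, GPC reaches $\{A,B,\{p\},\{q\}\}$ after $N-4$ steps.
For any partition $\cQ$, let $y_u$ be $x_u$ minus the $\mu$-average of $x$ over the supernode of $u$.
Then $s_{uz}-s^\cQ_{uz}=y_u+y_z$ and $\sum_u\mu_uy_u=0$, so $F(\cQ)=2\sum_u\mu_uy_u^2$.
In particular,
\[
F(\{A,B,\{p,q\}\})=m\alpha^2<(\tfrac12-m)\eta^2=F(\cP).
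\]
Hence $\cP$ is not optimal, and the next step of GPC does not produce it.

\medskip\noindent
\textbf{Uniform and Non-Uniform Masses:}
For the uniform measure, recovery is guaranteed when $\alpha^2\ge N/2+1$, and for even $N\ge4$ it can fail when $\alpha^2<N/2-1$.
For a non-uniform example, take $N=4$, $m=10^{-3}$, $\alpha=14$, and $\eta=0.9$.
Recovery fails although $\alpha>4+16/\sqrt3$, so the uniform default in \cite{tsu} is a necessary part of the statement made there.

\section{Discussion}

We derived both guarantees for GPC from one property of the objective: refinements of the target partition are cheaper than all other partitions.
This property can be read off the original weight matrix, so there is no need to follow how weights and masses change as supernodes grow.

The proof of Proposition~\ref{prop:main} uses \eqref{eq:far} only through $\sum_z\mu_z(s_{uz}-s_{vz})^2\ge\alpha^2\epsilon^2$, so separation in mean square is enough.
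The hard networks above have very unequal parts.
It would be useful to know the sharp threshold when the parts have comparable masses, a setting in which Ward's method needs only constant separation \cite{grosswendt}.

\begin{thebibliography}{99}
\small
\bibitem{survey} J. Chen, Y. Saad, and Z. Zhang, ``Graph coarsening: from scientific computing to machine learning,'' \emph{SeMA Journal}, vol.~79, 2022.
\bibitem{ward} J. H. Ward, Jr., ``Hierarchical grouping to optimize an objective function,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~236--244, 1963.
\bibitem{balcan} M.-F. Balcan, Y. Liang, and P. Gupta, ``Robust hierarchical clustering,'' arXiv:1401.0247, 2014.
\bibitem{marti} G. Marti, S. Andler, F. Nielsen, and P. Donnat, ``Clustering financial time series: How long is enough?,'' arXiv:1603.04017, 2016.
\bibitem{grosswendt} A. Gro{\ss}wendt, H. R\"oglin, and M. Schmidt, ``Analysis of Ward's method,'' arXiv:1907.05094, 2019.
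\bibitem{grass} K. LeFevre and E. Terzi, ``GraSS: Graph structure summarization,'' in \emph{SIAM Int. Conf. on Data Mining}, 2010.
\bibitem{riondato} M. Riondato, D. Garc\'ia-Soriano, and F. Bonchi, ``Graph summarization with quality guarantees,'' \emph{Data Min. Knowl. Discov.}, vol.~31, no.~2, pp.~314--349, 2017.
\bibitem{chowdhury} S. Chowdhury and F. M\'emoli, ``The Gromov--Wasserstein distance between networks and stable network invariants,'' \emph{Information and Inference}, vol.~8, no.~4, pp.~757--787, 2019.
\bibitem{chen} Y. Chen, R. Yao, Y. Yang, and J. Chen, ``A Gromov--Wasserstein geometric view of spectrum-preserving graph coarsening,'' in \emph{ICML}, 2023.
\bibitem{beier} F. Beier and S. Eckstein, ``Gromov--Wasserstein quantization and clustering: Structure, rates, and algorithms,'' arXiv:2608.11016, 2026.
\bibitem{tsu} C. A. Taveras, S. Segarra, and C. A. Uribe, ``Gromov-Wasserstein graph coarsening,'' arXiv:2511.08733, 2025.
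\bibitem{klopotek} M. A. K{\l}opotek, ``An aposteriorical clusterability criterion for $k$-means++ and simplicity of clustering,'' arXiv:1704.07139, 2017.
\end{thebibliography}

\appendix
\section{Proofs Deferred from the Main Text}

The complete proof of the main result is in Appendix~\ref{sec:mainproof}, which uses only the definitions.

\subsection{Proof of Proposition \ref{prop:minimal}}

We have $F(\cQ)=0$ if and only if $S$ is constant on each block of $\cQ$, which holds if and only if $\cQ$ refines $\cT$.
By Lemma~\ref{lem:greedy} below, $\GPC(G,N-k)=G_\cT$ and $\cT$ is the unique optimum.
Since $F(\cT)=0$, the network $G_\cT$ is weakly isomorphic to $G$.

For minimality, let $\pi$ couple $G$ to $H=(Y,W,\nu)$ with zero distortion, and suppose that $\pi_{uy},\pi_{vy}>0$.
For any $z\in V$, pick $y'$ with $\pi_{zy'}>0$.
Then $s_{uz}=w_{yy'}=s_{vz}$ and $s_{zu}=w_{y'y}=s_{zv}$, so $u$ and $v$ are twins.
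The $k$ classes of twins therefore send their mass to disjoint nonempty subsets of $Y$, and $|Y|\ge k$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:mainproof}

Let $\cQ$ be any partition of $V$, and write $r_{uz}=s_{uz}-s^\cQ_{uz}$.

Suppose that $\cQ$ refines $\cP$.
If $(u,z)$ and $(u',z')$ lie in the same block of $\cQ$, then symmetry and \eqref{eq:close} give
\[
|s_{uz}-s_{u'z'}|\le|s_{uz}-s_{u'z}|+|s_{zu'}-s_{z'u'}|<2\epsilon .
\]
Averaging over $(u',z')$ in the block gives $|r_{uz}|<2\epsilon$, and so $F(\cQ)<4\epsilon^2$.

Suppose that $\cQ$ does not refine $\cP$.
Then some supernode contains nodes $u,v$ from different parts of $\cP$.
Rows $u$ and $v$ of $S^\cQ$ are equal, so $r_{uz}-r_{vz}=s_{uz}-s_{vz}$ for every $z$.
Keeping only these two rows in \eqref{eq:cost}, and using $a^2+b^2\ge\frac12(a-b)^2$ and \eqref{eq:far}, we get
\[
F(\cQ)\ge m\sum_z\mu_z\,(r_{uz}^2+r_{vz}^2)\ge\frac m2\sum_z\mu_z\,(s_{uz}-s_{vz})^2\ge\frac{m\alpha^2\epsilon^2}{2}\ge4\epsilon^2 .
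\]
The following lemma now applies and completes the proof. \qed

\begin{lemma}\label{lem:greedy}
Let $G$ be any network and $\cP$ a partition of its nodes into $M$ parts.
Suppose that every refinement of $\cP$ costs strictly less than every partition that does not refine $\cP$.
Then $\GPC(G,N-M)=G_\cP$, and $\cP$ is the unique solution of Problem~\eqref{eq:problem}.
\end{lemma}

\begin{proof}
The partition into singletons refines $\cP$.
If the current partition refines $\cP$ and has more than $M$ supernodes, then two of them lie in the same part, and merging these gives another refinement.
By hypothesis, every cheapest merge then gives a refinement too.
After $N-M$ steps, GPC thus holds a refinement of $\cP$ with $M$ supernodes, and the only such partition is $\cP$.
Any other partition into $M$ sets fails to refine $\cP$, and so costs more than $\cP$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

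We may assume $N\ge2$, so that $m\le\frac12$ and
\[
\alpha^2\ge\frac1{2m}+\frac1{2(1-m)}=\frac1{2m(1-m)}.
\]
We repeat the two cases of Appendix~\ref{sec:mainproof} with $\epsilon^2/2$ in place of $4\epsilon^2$.

Suppose that $\cQ$ refines $\cP$.
For $A,B\in\cQ$, draw $U\in A$ and $Z\in B$ independently, with probabilities proportional to $\mu$.
By \eqref{eq:close} and symmetry, each function $u\mapsto s_{uz}$ on $A$, and the function $z\mapsto\mathbb{E}\,s_{Uz}$ on $B$, takes values in an interval of length less than $\epsilon$.
A random variable confined to an interval of length $\ell$ is within $\ell/2$ of the midpoint, so its variance is at most $\ell^2/4$ (Popoviciu's inequality).
Hence
\[
\Var(s_{UZ})=\mathbb{E}\big[\Var(s_{UZ}\mid Z)\big]+\Var\big(\mathbb{E}[s_{UZ}\mid Z]\big)<\frac{\epsilon^2}4+\frac{\epsilon^2}4 .
\]
Since $F(\cQ)$ is the average of these variances with weights $\mu(A)\mu(B)$, we get $F(\cQ)<\epsilon^2/2$.

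Otherwise, take $u,v$ as before, and put $a=\mu_u$ and $b=\mu_v$.
For every $z$, the Cauchy--Schwarz inequality gives
\[
e_z:=a\,r_{uz}^2+b\,r_{vz}^2\ge\frac{ab}{a+b}\,(r_{uz}-r_{vz})^2\ge\frac{ab}{a+b}\,\alpha^2\epsilon^2 .
\]
Rows $u$ and $v$ contribute $\sum_z\mu_ze_z$ to \eqref{eq:cost}.
Since $r$ is symmetric, the remaining entries of columns $u$ and $v$ contribute $\sum_{z\ne u,v}\mu_ze_z$.
As $a,b\in[m,1-m]$, it follows that
\[
F(\cQ)\ge\frac{(2-a-b)\,ab}{a+b}\,\alpha^2\epsilon^2
=\frac{b\cdot a(1-a)+a\cdot b(1-b)}{a+b}\,\alpha^2\epsilon^2
\ge m(1-m)\,\alpha^2\epsilon^2\ge\frac{\epsilon^2}{2}.
\]
Lemma~\ref{lem:greedy} gives the result. \qed

\section{Merge Distortion and Total Cost}\label{sec:merge}

GPC is defined in \cite{tsu} through the total cost $F$, but is analyzed there through the distortion of a single merge in the current network.
The standard decomposition of a sum of squares shows that the two rules agree.

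Let $\cQ'$ arise from $\cQ$ by one merge.
On each block of $\cQ$, the matrix $S^\cQ-S^{\cQ'}$ is constant and $S-S^\cQ$ has weighted mean zero.
The cross term therefore vanishes when we expand the square in \eqref{eq:cost}, leaving
\[
F(\cQ')=F(\cQ)+\sum_{u,z\in V}\mu_u\mu_z\,\big(s^\cQ_{uz}-s^{\cQ'}_{uz}\big)^2 .
\]
Weighted averages can be taken in stages, so performing the merge on $G_\cQ$ produces $G_{\cQ'}$.
Grouped by the blocks of $\cQ$, the last sum is exactly the squared distortion of that merge.
Since $F(\cQ)$ is the same for all candidate merges, the two rules have the same minimizers, and all our results hold for both.

\end{document}
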